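# The Price of Freezing a Sound Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-playing programs are usually trained, frozen, and then run with search from the same stored blueprint in every match. An online algorithm may instead rewrite its memory between matches. In a known zero-sum game this seems to give no worst-case advantage, because a fixed equilibrium is already optimal. We show that the advantage can be exponential once storage and search are bounded, and we determine its worst-case size.

Let $R\ge1$ bound the number of bits per match that an algorithm adds to its memory unseen by the opponent, and let $\Delta$ be the range of utilities. For large $S$, the algorithm can be replaced by a frozen one with an $S$-bit blueprint at an exploitability cost of at most $(1+o(1))\Delta\min\{1,R/\log_2S\}$. This is sharp, including the constant, even if the frozen algorithm gets unlimited training and far more search. In particular, there are games in which an algorithm with about $n$ bits of memory loses at most one unit in total, while every frozen algorithm with $2^{n-o(n)}$ bits is almost maximally exploitable.

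An exponential gap persists in perfect information games without chance. For games with polynomial-time rules, a superpolynomial gap follows from keyless multi-collision-resistant hashing.

## 1 Introduction

Game programs have carried experience from match to match since Samuel (1959), whose checkers player stored the positions it had analysed. Many of the strongest modern programs do not. AlphaGo (Silver et al. 2016), DeepStack (Moravčík et al. 2017) and ReBeL (Brown et al. 2020) are trained offline and start every match from the same parameters. The minimax theorem appears to justify this design, since one fixed strategy is optimal however often the game is repeated. A learner may need time to become good, but one expects that whatever it comes to know could have been stored in advance.

Šustr et al. (2020) gave a framework in which this expectation can be examined. They measure a stateful algorithm by its *soundness*, its average reward against a worst-case opponent in repeated play. They observe that such an algorithm need not behave like any fixed strategy, and they analyse it through three levels of *consistency* with a fixed equilibrium. In their main example state only hurts, and they leave open whether weaker forms of consistency can be put to use. Behind this lies a basic question. Can an algorithm that keeps changing be sound with resources that no fixed strategy can match?

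We show that it can. The governing quantity is the *rate* $R$ at which the algorithm writes information that the opponent does not see. If the algorithm's memory and the length of a match are $S^{o(1)}$, then the worst-case cost of replacing it by a frozen algorithm with an $S$-bit blueprint is

$$
(1+o(1))\,\Delta\,\min\Big\{1,\frac{R}{\log_2 S}\Big\}
$$

for $R\ge1$ (Theorem 6). The upper bound holds in every game and uses a mixture of the algorithm's own snapshots. The lower bound allows any blueprint computed from the entire game, and any search procedure using a simulator. Even a learner that writes one hidden bit per match can therefore take $2^{(1-o(1))\Delta/\delta}$ stored bits to imitate within $\delta$.

Three further results complete the picture. In our hard games learning can never stop: the best long-run exploitability decreases linearly with the rate, and we find the line (Corollary 7). Consistency is an exponentially wasteful route to soundness in these games, at all three of its levels (Theorem 8). Finally, memory across matches can be exponentially valuable even with perfect information (Theorem 10).

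## 2 Background

We consider finite two-player zero-sum games with perfect recall. Our algorithm is player 1. Its utility $u$ ranges over an interval of length $\Delta$, and the **game value** is $u^*$. A strategy $\sigma$ has **exploitability**

$$
\operatorname{expl}(\sigma)=u^*-\min_\tau u(\sigma,\tau),
$$

where $\tau$ ranges over the pure strategies of player 2. We call $\sigma$ an **$\epsilon$-equilibrium strategy** if $\operatorname{expl}(\sigma)\le\epsilon$. By Kuhn's theorem, a mixture of strategies drawn at the start of a match is again a strategy.

A **view** is the information state of player 2 at the end of a match, that is, all its actions and observations. We write $\mathcal V$ for the set of views and put $\ell=\ln(2|\mathcal V|)$. Up to a constant factor, $\ell$ is at most the number of bits needed to record one match. Entropy $H$, mutual information $I$ and $\log$ are in base 2.

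A **simulator** takes any sequence of actions and chance outcomes and reports whether it is a legal history. If it is, the simulator returns both players' observations along it, the rewards, and the legal actions or chance probabilities at its end. A search may thus visit any history, control chance, and inspect the opponent's private information.

## 3 Online Algorithms with Memory

### 3.1 The Line-Up Game

We begin with an example. Among many possible cards, those in a large set $\Gamma$ are *genuine*. Player 1 secretly chooses a card, and chance shuffles it with $d-1$ independent uniformly random genuine cards. Player 2, who knows $\Gamma$, sees this line-up and wins by pointing at the card of player 1. At the end, player 1 is privately dealt one more random genuine card.

It is optimal to play a uniformly random genuine card. The algorithm `Replay` does so without knowing $\Gamma$: it plays the last card it was dealt. Its memory holds one card, and it is unexploitable from the second match onward.

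### 3.2 Naive Freezing

If we freeze `Replay`, it plays the same card forever and is almost always caught. A mixture of frozen copies is hardly better while their number is much smaller than $|\Gamma|/d$.

This is not yet a separation, because a frozen program can search, and one simulator call deals it a genuine card. It does not help to make the deal depend on a hard-to-find move of the opponent, since that move could be stored in the blueprint. Section 4.2 overcomes both difficulties.

### 3.3 Online Settings

We fix a universal interpreter and count program text as part of the memory.

**Definition 1.** An **online algorithm** $\Omega$ with $b$ bits and **search budget** $T$ starts match $t$ with memory $\theta_t\in\{0,1\}^b$. During the match it sees its own information states, including the final one. It may toss private coins, use unlimited scratch space, and call the simulator at most $T$ times. It then writes $\theta_{t+1}$, and the scratch space is erased. The initial memory $\theta_1$ may depend arbitrarily on the game and may be random.

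The **snapshot** at $\theta$ is the strategy played in one match started from memory $\theta$. An algorithm is **frozen** if every $\theta_t$ equals one fixed string, its **blueprint**.

Frozen algorithms correspond to the no-memory setting of Šustr et al. They may keep ranges, values, trees and random seeds within a match.

The opponent is computationally unbounded, knows the game and the law of $\theta_1$, and remembers its views $V_1,V_2,\dots$. In the next two definitions we take it to be deterministic, which does not change the worst-case reward.

**Definition 2.** Let $u_t$ be the utility in match $t$. Put

$$
\operatorname{expl}_k(\Omega)=u^*-\min_{\text{opponents}}\mathbb E\Big[\frac1k\sum_{t=1}^k u_t\Big],
\qquad
\operatorname{expl}_\infty(\Omega)=\limsup_{k\to\infty}\operatorname{expl}_k(\Omega).
$$

The algorithm is **$(k,\epsilon)$-sound** if $\operatorname{expl}_{k'}(\Omega)\le\epsilon$ for all $k'\ge k$.

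This is the soundness of Šustr et al. in the worst-case form computed by their response game. For a frozen algorithm, $\operatorname{expl}_k$ is the ordinary exploitability of its snapshot.

### 3.4 The Rate of an Algorithm

**Definition 3.** The **rate** of $\Omega$ is $R(\Omega)=\limsup_k R_k(\Omega)$, where

$$
R_k(\Omega)=\max_{\text{opponents}}\ \frac1k\sum_{t=1}^k H(\theta_{t+1}\mid\theta_t,V_1,\dots,V_t).
$$

If every update is described by $r$ bits, then $R\le r$. Updates that the opponent can reconstruct cost nothing, however large they are. For example, consider a hold'em learner whose update is a deterministic function of its memory and its own observations and actions. Its rate is at most $\log\binom{52}{2}<11$, whatever its size.

## 4 Relating Soundness and Fixed Strategies

The longer proofs are in the Appendix.

### 4.1 Freezing by Snapshots

**Theorem 4.** *Let $\Omega$ be an online algorithm in any game. Let $M>1$, $\delta>0$ and $m=\lceil 2M\ell/\delta^2\rceil$. For every $k$, there are $m$ snapshots of $\Omega$ whose uniform mixture has exploitability at most*

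$$
\operatorname{expl}_k(\Omega)+\Delta\Big(\frac{R_k(\Omega)+H(\theta_1)/k}{\log M}+\delta\Big).
$$

The proof uses an opponent who plays both to win and to learn the memory. On average it cannot learn faster than the algorithm writes. At some moment, therefore, every way of learning much about the memory is costly to it. We sample the snapshots from its belief at that moment.

The mixture is a frozen algorithm with $mb+O(\log(mb))$ bits and the same search budget as $\Omega$. There are finitely many $m$-tuples of memories, and the best one satisfies the bound for all $k$, so we may let $k\to\infty$.

Now let $S$ exceed an absolute constant, let $\delta\le1$, and suppose that $M=S\delta^2/(8b\ell)$ exceeds $1$. Then $b\le S/4$ and $mb\le S/4+b\le S/2$. We obtain a frozen algorithm with at most $S$ bits and exploitability at most

$$
\operatorname{expl}_\infty(\Omega)+\Delta\Big(\frac{R(\Omega)}{\log\big(S\delta^2/(8b\ell)\big)}+\delta\Big).\tag{1}
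$$

The middle term decays only logarithmically in $S$. We show next that no method of freezing does better.

### 4.2 The Locked Line-Up Game

Cards are $n$-bit strings, split into two fields as $X\times Y$. The game has parameters $d$, $\kappa$ and $p\in(0,1]$, and three tables:

- a function $f:X\to Y$, which defines the genuine cards $F(x)=(x,f(x))$ and the set $\Gamma=F(X)$;
- a permutation $\mathrm{perm}_{a,\mathbf x}$ of $\{0,1\}^\kappa$ for every card $a$ and every $\mathbf x\in X^d$;
- a function $\mathrm{key}:\{0,1\}^\kappa\to\{0,1\}^\kappa$.

With probability $1-p$, chance publicly ends the match at once with utility $0$. Otherwise play proceeds as follows.

1. Player 1 secretly chooses a card $a$.
2. Chance secretly draws $\mathbf x=(x_1,\dots,x_d)\in X^d$, $s\in\{0,1\}^\kappa$ and $j\in\{1,\dots,d\}$, independently and uniformly. Player 2 sees the *challenge* $c=\mathrm{perm}_{a,\mathbf x}(s)$.
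3. Player 2 names $z\in\{0,1\}^\kappa$. If $z\ne\mathrm{key}(c)$, the match ends with utility $0$.
4. Otherwise the match is *opened*. Player 1 privately sees $F(x_d)$. Player 2 sees the list $F(x_1),\dots,F(x_{d-1})$ with $a$ inserted at position $j$, and names a position. The utility is $-1$ if that position is $j$, and $0$ otherwise.

`Replay` plays its stored card and overwrites it whenever it is dealt a new one.

The challenge is uniform whatever card was played, so it tells the opponent nothing. The opponent cannot win without opening the match, and opening refills the memory of `Replay`. A searcher, in contrast, gains little from a stored key. As soon as it asks the simulator for different cards, the challenge changes unpredictably.

**Theorem 5.** *Let $S,T\ge1$ and $d\ge4$ be integers. There is an integer $n$ with $\log S\le n\le\log S+5\log d+11$ such that, for every $p\in(0,1]$, some locked line-up game with $n$-bit cards has $\Delta=1$, $\ell=O(\log T+dn)$, and the following properties.*

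1. *`Replay` is deterministic, has $n+O(1)$ bits, never calls the simulator, and has rate at most $pn$. It satisfies $\operatorname{expl}_k\le1/k$ for every $k$.*
2. *Every frozen algorithm with $S$ bits and search budget $T$ has exploitability at least $p(1-3/d)$.*

Note that $n$ does not depend on $T$.

### 4.3 The Price of Freezing

The two bounds meet.

**Theorem 6.** *Let $S\to\infty$, and let $R\ge1$ depend on $S$ in any way.*

1. *Consider any game and any algorithm $\Omega$ of rate at most $R$ with $b\ell\le S^{o(1)}$. Some frozen algorithm with $S$ bits and the same search budget has exploitability at most*
$$\operatorname{expl}_\infty(\Omega)+(1+o(1))\,\Delta\min\{1,R/\log S\}.$$
2. *Let $\log T\le S^{o(1)}$. There are a game and an algorithm $\Omega$ of rate at most $R$, with $b\ell\le S^{o(1)}$, no search and $\operatorname{expl}_\infty(\Omega)=0$, such that every frozen algorithm with $S$ bits and search budget $T$ has exploitability at least*
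$$(1-o(1))\,\Delta\min\{1,R/\log S\}.$$

*Proof.* For the first part, take $\delta=1/\log^2S$ in (1). The denominator is $(1-o(1))\log S$, and $\delta=o(R/\log S)$. Exploitability also never exceeds $\Delta$.

For the second part, apply Theorem 5 with $d=\lceil\log S\rceil$, so that $n=(1+o(1))\log S$, and take $p=\min\{1,R/n\}$. ∎

### 4.4 Learning Cannot Stop

Theorem 4 turns a lower bound for frozen algorithms into a lower bound for all slow learners.

**Corollary 7.** *Take the game of Theorem 5 with $p=1$, $d=\lceil\log S\rceil$ and $\log T\le S^{o(1)}$. Fix $\alpha\in[0,1)$. Every algorithm with at most $S^{\alpha+o(1)}$ bits, search budget $T$ and rate at most $R$ satisfies*

$$
\operatorname{expl}_\infty\ \ge\ 1-\frac{R}{(1-\alpha)n}-o(1).
$$

*For every integer $1\le R\le n$, some algorithm with $O(n)$ bits, no search and rate at most $R$ has $\operatorname{expl}_\infty\le1-(R-1)/n$.*

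*Proof.* Apply (1) with $\delta=1/\log S$. Its denominator is at least $(1-\alpha-o(1))n$. By Theorem 5, the resulting frozen algorithm has exploitability at least $1-o(1)$. This proves the lower bound when $R\le(1-\alpha)n$, and the bound is trivial otherwise.

For the upper bound, toss a coin of bias $q=(R-1)/n$ in each match. On heads, act as `Replay`. On tails, play a fixed card and leave the memory unchanged. The rate is at most $1+qn=R$. Even if the opponent is shown the coins, the matches with heads fall short of the game value by at most $1$ in total. Every other match falls short by at most $1$. Hence $\operatorname{expl}_\infty\le1-q$. ∎

Among algorithms with memory $2^{o(n)}$, the best long-run exploitability at rate $R\le n$ is therefore $1-R/n\pm o(1)$. The case $R=0$ includes algorithms with a secret read-only blueprint and algorithms that stop learning after a fixed number of matches.

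## 5 Relating Soundness and Consistency

The consistency hierarchy of Šustr et al. concerns algorithms that deterministically map an information state and a memory to an action distribution and a new memory. Such an algorithm is:

- *locally consistent* if each distribution it outputs agrees with some $\epsilon$-equilibrium strategy;
- *globally consistent* if, for every finite sequence of matches, one such strategy agrees with all the outputs along it;
- *strongly globally consistent* if one such strategy works for all sequences.

**Theorem 8.** *In any game, an algorithm that is globally consistent with $\epsilon$-equilibria has a single snapshot of exploitability at most $\epsilon$. In the game of Theorem 5, no algorithm with $S$ bits and search budget $T$ is even locally consistent with $\epsilon$-equilibria if $\epsilon<p(1-3/d)$.*

*Proof.* Feed the algorithm a sequence of matches that contains every terminal history, and let $\theta$ be the resulting memory. Every information state has now been queried, so exactly one strategy $\sigma$ agrees with the outputs. By global consistency, $\operatorname{expl}(\sigma)\le\epsilon$. Global consistency for the sequence extended by any further match forces the outputs in that match to agree with $\sigma$. The snapshot at $\theta$ is thus $\sigma$.

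In the locked line-up game, player 1 has only one decision. The initial snapshot of a locally consistent algorithm is therefore an $\epsilon$-equilibrium strategy, and Theorem 5 applies to it. ∎

When offline computation is free, global consistency thus saves neither storage nor search over a frozen algorithm. `Replay` obtains its exponential saving by lying outside the hierarchy. Each strategy it outputs is almost as exploitable as possible, and only the opponent's belief about that strategy is an equilibrium.

## 6 Perfect Information Games

Suppose that the memory is a function of the opponent's past views. Then one snapshot is as good as the whole algorithm (Lemma 12 with $\lambda=0$). This covers every deterministic algorithm in a perfect information game. A randomized algorithm, however, can create secrets of its own.

### 6.1 The Ticket Game

Let $h:\{0,1\}^{4n}\to\{0,1\}^n$ be any function. Identify $\{0,1\}^{4n}$ with a finite field. Let $\Phi$ be the pairwise independent family of maps that send $r$ to the first $n$ bits of $\alpha r+\beta$.

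We fix $w\in\{0,1\}^n$ and $g\in\Phi$ such that every $y\in\{0,1\}^n$ has a **certificate**, meaning a string $z$ with $h(z)=w$ and $g(z)=y$. To see that this is possible, choose $w$ with $|h^{-1}(w)|\ge2^{3n}$. For random $g$, Chebyshev's inequality shows that a given $y$ has no certificate with probability at most $2^{-2n}$. A union bound over $y$ gives a suitable $g$.

A **ticket** is a pair $(z,r)$ such that $z$ is a certificate for $h(r)$. The game has six public moves and no chance.

1. Player 1 announces $z\in\{0,1\}^{4n}$.
2. Player 2 announces $\varphi\in\Phi$.
3. Player 1 announces $c\in\{0,1\}^n$.
4. Player 2 announces $r^*\in\{0,1\}^{4n}$.
5. Player 1 announces $r\in\{0,1\}^{4n}$ and $y\in\{0,1\}^n$, and both players are shown $h(r)$. Player 1 *passes* if $(z,r)$ is a ticket, $\varphi(r)=c$ and $r\ne r^*$.
6. Player 2 announces $z'\in\{0,1\}^{4n}$. If it is not a certificate for $y$, the utility is $+1$. Otherwise the utility is $0$ if player 1 passed and $-1$ if not. Both players see the result.

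The game is a draw, so $u^*=0$. Indeed, player 2 can always certify. Player 1 can always pass by announcing a certificate for $w$, because every $\varphi$ takes the same value on some two elements of $h^{-1}(w)$.

The algorithm `KeepTicket` holds at most one ticket, and initially none. With a ticket $(z,r)$, it announces $z$, then $\varphi(r)$, then $r$. Without one, it announces zeros in their place. In move 5 it also draws a fresh uniform $r'\in\{0,1\}^{4n}$ and announces $y=h(r')$. If player 2 certifies $y$, its new ticket is $(z',r')$. Otherwise it is left with none.

### 6.2 The Separation

To obtain games with efficiently computable rules, we use the keyless multi-collision resistance of Bitansky, Kalai and Paneth (2018), in the following form.

**Assumption 9.** There are a polynomial-time computable family $h_n:\{0,1\}^{4n}\to\{0,1\}^n$ and a polynomial $K$ with the following property. Every probabilistic polynomial-time algorithm with advice of polynomial length $s(n)$ outputs $K(n+s(n))$ distinct strings of equal hash with probability less than $1/2$, for all large $n$.

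**Theorem 10.** *For every $h$, `KeepTicket` has $O(n)$ bits, runs in polynomial time with one simulator call per match, and satisfies $\operatorname{expl}_k\le1/k+2^{-2n}$ for all $k$. In contrast:*

1. *For all large $n$ there is an $h$ for which every frozen algorithm with $S,T\le2^{n/6}$ has exploitability at least $1-2^{-n/6}$.*
2. *If $h$ satisfies Assumption 9, the rules run in polynomial time given the $O(n)$ bits of $(w,g)$. Every polynomial-time frozen algorithm with a polynomial-size blueprint then has exploitability at least $1-n^{-C}$, for every constant $C$ and all large $n$.*

A small learner thus holds the draw on average, while every frozen program within these bounds loses almost every match. An unconditional version of the second part would prove a major circuit lower bound.

**Theorem 11.** *Suppose that $\mathsf{NP}\subseteq\mathsf{P/poly}$. Consider games with polynomial-length matches whose rules are polynomial-size circuits. Let $\Omega$ run in polynomial time with polynomial memory and deterministic $\theta_1$, and let all randomness come from fair coins. For every polynomial $k$, some polynomial-time frozen algorithm with a polynomial-size blueprint has exploitability at most $\operatorname{expl}_k(\Omega)+\Delta2^{-n}$.*

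*Proof.* Apply Lemma 12 with $\lambda=0$. It gives a match $t\le k$ and past views such that the conditional law $\nu$ of $\theta_t$, played as a mixture, has exploitability at most $\operatorname{expl}_k(\Omega)$.

These views record the opponent's actions. A polynomial-size circuit can therefore test whether a string of coins for chance and for $\Omega$ reproduces them, and can compute the resulting $\theta_t$. The law $\nu$ is the image of the uniform distribution on the accepted strings.

A satisfying assignment of a circuit can be sampled uniformly in probabilistic polynomial time with an $\mathsf{NP}$ oracle, with failure probability at most $2^{-n}$ after repetition (Bellare, Goldreich and Petrank 2000). Store the views, $\theta_1$, the rules and circuits for the oracle in the blueprint. At the start of each match, sample from $\nu$ and play that snapshot. ∎

## 7 Related Literature

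Šustr et al. (2020) introduced soundness, consistency, and the distinction between play with and without memory. Their examples show that an online algorithm can generate matches that no fixed strategy generates. They do not compare the resources that the two need. We know of no earlier bound on the price of freezing, and of no earlier separation against blueprints with unlimited training and online search.

The entropy accounting in Lemma 12 comes from repeated games with bounded randomness (Neyman and Okada 2000; Gossner and Vieille 2002; Gossner and Tomala 2007; Valizadeh and Gohari 2017). There, random bits are scarce and strategies may be arbitrarily complex. Here, coins are free and the description of a strategy is scarce.

Althöfer (1994) and Lipton and Young (1994) sparsify a mixed strategy by sampling. Their sample size is logarithmic in the number of the opponent's pure strategies, and this logarithm can be exponential in $\ell$. Lemma 13 takes a union bound over views instead. Its truncation of likelihood ratios is the method of soft covering (Han and Verdú 1993; Cuff 2016).

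The unlocked line-up game is a generator–discriminator game (Goodfellow et al. 2014). Its difficulty without a simulator reflects the fact that a fresh sample is better advice for sampling than any short fixed string (Aaronson, Buhrman and Kretschmer 2023, Theorem 17). The lock adds two things: the opponent has to supply the fresh samples, and search cannot. Running an algorithm many times and then taking a union bound over its advice is a standard technique for random oracles (see Chung et al. 2020). The test in the ticket game adapts hash-based statistically hiding commitments (Halevi and Micali 1996).

Sutton, Koop and Silver (2007) and Kumar et al. (2023) argue that a bounded agent can benefit from learning forever even in a fixed environment. With independent episodes and a fixed opponent, the best snapshot is as good as the learner, by averaging. Our results show that this fails against a worst-case opponent, although the game itself keeps no state between matches.

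## 8 Conclusion

A fixed equilibrium is optimal in a zero-sum game, but it can be exponentially more expensive than sound play. Freezing an algorithm of rate $R$ into $S$ bits costs asymptotically $\Delta\min\{1,R/\log S\}$ in the worst case, and mixing snapshots achieves this. In some games a bounded player must keep learning at a constant rate in order to remain sound.

These are worst-case results against an unbounded opponent. The hard games are constructed, and we do not claim that poker or Go shows such a gap. Theorem 4 proves that good snapshots exist but does not find them efficiently. We also do not know whether one-way functions can replace Assumption 9.

## Appendix: Proofs of Theorems

### A.1 Proof of Theorem 4

Let $\nu$ be a distribution on memories and $\tau$ a pure strategy of player 2. Draw $\theta\sim\nu$ and play its snapshot against $\tau$ for one match. Write $u(\nu,\tau)$ for the expected utility and $I(\nu,\tau)$ for the mutual information between $\theta$ and the view. For $\lambda\ge0$, define

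$$
\operatorname{val}_\lambda(\nu)=\min_\tau\big[u(\nu,\tau)-\lambda I(\nu,\tau)\big].
$$

The first lemma finds a belief with a high penalized value. The second shows that the penalty pays for sampling.

**Lemma 12.** *For every $\lambda\ge0$ and $k$, there are an opponent, a match $t\le k$, and a sequence of $t-1$ views of positive probability, such that the conditional law $\nu$ of $\theta_t$ given these views satisfies*

$$
\operatorname{val}_\lambda(\nu)\ge u^*-\operatorname{expl}_k(\Omega)-\lambda\big(R_k(\Omega)+H(\theta_1)/k\big).
$$

*Proof.* Before match $t$, let the opponent compute the conditional law $\nu_t$ of $\theta_t$ given $V_{<t}$ and play a strategy attaining $\operatorname{val}_\lambda(\nu_t)$. Put $I_t=I(\theta_t;V_t\mid V_{<t})$. The opponent's strategy is a function of $V_{<t}$, and the match uses fresh randomness. Hence

$$
\mathbb E\operatorname{val}_\lambda(\nu_t)=\mathbb E u_t-\lambda I_t.\tag{2}
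$$

By the chain rule,

$$
\begin{aligned}
H(\theta_{t+1}\mid V_{\le t})
&\le H(\theta_t\mid V_{\le t})+H(\theta_{t+1}\mid\theta_t,V_{\le t})\\
&=H(\theta_t\mid V_{<t})-I_t+H(\theta_{t+1}\mid\theta_t,V_{\le t}).
\end{aligned}
$$

Summing over $t\le k$ gives $\sum_tI_t\le H(\theta_1)+kR_k(\Omega)$. We also have $\sum_t\mathbb Eu_t\ge k(u^*-\operatorname{expl}_k(\Omega))$. The average of (2) over $t$ is therefore at least the claimed bound, so some realization of some $\nu_t$ meets it. ∎

**Lemma 13.** *Suppose that utilities lie in $[0,1]$. Let $M>1$, $\delta>0$ and $m=\lceil2M\ell/\delta^2\rceil$. For every $\nu$, there are $m$ memories in its support whose uniform mixture earns at least $\operatorname{val}_{1/\log M}(\nu)-\delta$ against every $\tau$.*

*Proof.* For a terminal history $z$, let $\pi_c(z)$ and $\pi_1^\theta(z)$ be the contributions of chance and of the snapshot at $\theta$ to its reach probability. Summing over the terminal histories with view $v$, define

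$$
P_\theta(v)=\sum_z\pi_c(z)\pi_1^\theta(z),\qquad
U_\theta(v)=\sum_z\pi_c(z)\pi_1^\theta(z)u(z),\qquad
P(v)=\mathbb E_\nu P_\theta(v).
$$

Then $0\le U_\theta\le P_\theta$. Let $\tau(v)\in\{0,1\}$ indicate whether $\tau$ takes the actions recorded in $v$. By perfect recall, the snapshot at $\theta$ produces view $v$ with probability $\tau(v)P_\theta(v)$ and earns $\sum_v\tau(v)U_\theta(v)$. In particular, $\sum_v\tau(v)P(v)=1$. Views with $P(v)=0$ contribute nothing for $\theta$ in the support of $\nu$, and we omit them.

Put

$$
L_\theta(v)=\frac{P_\theta(v)}{P(v)},\qquad
Z_\theta(v)=\min\Big\{\frac{U_\theta(v)}{P(v)},\,M\Big\}.
$$

*Sampling error.* Fix $v$ and write $Z=Z_\theta(v)$ for $\theta\sim\nu$. We have $0\le Z\le M$ and $\mathbb EZ\le1$, so $\mathbb EZ^2\le M$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
\mathbb Ee^{-sZ}\le\exp(-s\,\mathbb EZ+s^2M/2)\qquad\text{for } s\ge0.
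$$

Draw $\theta^1,\dots,\theta^m$ independently from $\nu$. By Markov's inequality with $s=\delta/M$, the sample mean of $Z$ is below $\mathbb EZ-\delta$ with probability at most $e^{-m\delta^2/(2M)}\le1/(2|\mathcal V|)$. By a union bound, we can fix a sample for which this happens at no view. Against any $\tau$, its uniform mixture earns

$$
\begin{aligned}
\sum_v\tau(v)\,\frac1m\sum_iU_{\theta^i}(v)
&\ge\sum_v\tau(v)P(v)\big(\mathbb EZ_\theta(v)-\delta\big)\\
&\ge u(\nu,\tau)-\sum_v\tau(v)P(v)\,\mathbb E\big(L_\theta(v)-M\big)_+-\delta.
\end{aligned}\tag{3}
$$

The last step uses $U_\theta/P-Z_\theta=(U_\theta/P-M)_+\le(L_\theta-M)_+$.

*Truncation error.* The function $\psi(x)=x\ln x-x+1$ is convex and nonnegative, and $\psi'(M)=\ln M$. Its tangent at $M$ gives $\psi(x)\ge(x-M)_+\ln M$ for all $x\ge0$. Since $\mathbb EL_\theta(v)=1$,

$$
\sum_v\tau(v)P(v)\,\mathbb E\psi(L_\theta(v))=I(\nu,\tau)\ln2.
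$$

The subtracted sum in (3) is thus at most $I(\nu,\tau)/\log M$. ∎

To prove Theorem 4, rescale the utilities to $[0,1]$, apply Lemma 12 with $\lambda=1/\log M$, and apply Lemma 13 to the resulting $\nu$. ∎

### A.2 Proof of Theorem 5

Set

$$
J=S+3,\qquad N=4d^2J,\qquad Q=NT,\qquad\kappa=\lceil\log(8Q^2)\rceil.
$$

Let $|X|$ and $|Y|$ be the least powers of two with $|X|\ge d^2N$ and $|Y|\ge22d$. Since $J\le4S$,

$$
\log S\le n\le\log(16d^4S)+\log(22d)+2\le\log S+5\log d+11.
$$

A view takes $O(\kappa+dn)$ bits to record, which gives the bound on $\ell$.

**The value.** The next two arguments hold for all tables. For each fixed $(a,\mathbf x,j)$ the challenge is uniform. It is therefore independent of $(a,\mathbf x,j)$, and so is the decision to open. If $a$ is uniform on $\Gamma$, the line-up consists of $d$ independent uniform genuine cards and is independent of $j$. An opened match then has expected utility $-1/d$. Conversely, player 2 can always open and point at random. Thus $u^*=-p/d$.

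**The guarantee for `Replay`.** Call the stored card *fresh* if it is uniform on $\Gamma$ conditionally on the opponent's past views. An unopened match leaves the card unchanged and reveals nothing about it. After an opened match the card is $F(x_d)$, which is independent of everything the opponent has seen. The card is therefore fresh at all times after the first opened match.

The first opened match has utility at least $-1$, every later one has conditional expected utility $-1/d$, and unopened matches have utility $0$. At most $pk$ of the first $k$ matches are opened in expectation. The expected total is thus at least $ku^*-1$.

The memory changes only in opened matches, which the opponent recognizes, and only its $n$-bit card changes. Hence $R_k\le pn$ for all $k$.

**The lower bound.** Choose $f$, $\mathrm{key}$ and all the permutations independently and uniformly. We show that no blueprint can produce many different genuine cards.

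A *query* is a tuple $(a,\mathbf x,s,z)$, and $(a,\mathbf x,s)$ is its *deal*. The answer consists of $c=\mathrm{perm}_{a,\mathbf x}(s)$ and whether $z=\mathrm{key}(c)$. If the key is correct, the answer also contains $f(x_1),\dots,f(x_d)$, and we call the deal *opened*. Every simulator call can be answered from at most one query.

In the next two lemmas the procedure is fixed independently of the tables. Probabilities are over both the tables and its coins.

**Lemma 14.** *A procedure making at most $Q$ queries opens $J$ or more distinct deals with probability at most $2^{-J}$.*

*Proof.* Split each query into two steps: first the challenge is revealed, and then the key is tested. A first step is *lucky* if its deal is new and its challenge has already appeared for another deal. A second step is *lucky* if it supplies the correct key for its challenge for the first time.

Condition on the coins and all earlier answers. The challenge of a new deal is uniform on the at least $2^\kappa-Q$ values that its permutation has not yet returned. A key that has not been found is uniform on the at least $2^\kappa-Q$ values not yet rejected for it. Every step is therefore lucky with conditional probability at most $Q/(2^\kappa-Q)\le2Q/2^\kappa$.

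Group the opened deals by their challenge. A group of $i$ deals accounts for at least $i-1$ lucky first steps and one lucky second step. Different groups account for different steps. Opening $J$ deals thus requires $J$ lucky steps out of at most $2Q$. This has probability at most

$$
(2Q)^J(2Q/2^\kappa)^J\le2^{-J}.\qquad∎
$$

**Lemma 15.** *If a procedure makes at most $Q$ queries and outputs $N$ cards, then these include $2dJ$ distinct genuine cards with probability at most $2^{1-J}$.*

*Proof.* If fewer than $J$ deals are opened, then fewer than $dJ$ values of $f$ are revealed. These account for fewer than $dJ$ genuine cards.

Conditionally on the coins and all answers, the outputs are fixed and the unrevealed values of $f$ are independent and uniform. Any $dJ$ distinct cards at whose first fields $f$ is unrevealed are all genuine with probability at most $|Y|^{-dJ}$. (The probability is zero if two of them share a first field.) The outputs therefore contain $dJ$ such genuine cards with probability at most

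$$
\binom N{dJ}|Y|^{-dJ}\le\Big(\frac{4ed}{|Y|}\Big)^{dJ}\le2^{-dJ}.
$$

Adding the bound of Lemma 14 completes the proof. ∎

Pad blueprints to exactly $S$ bits. A run that fails to choose a card within $T$ simulator calls is deemed to choose $0^n$. Given the tables, each blueprint then defines a distribution $\mu$ of the card played in step 1. Call the blueprint *rich* if

$$
\mu(\Gamma\setminus\Lambda)\ge1/d\quad\text{for every }\Lambda\subseteq\Gamma\text{ with }|\Lambda|\le N.
$$

Fix a blueprint and run it $N$ times with independent coins. This takes at most $Q$ queries. If the blueprint is rich for the given tables, each run yields a new genuine card with conditional probability at least $1/d$. The number of distinct genuine outputs then stochastically dominates a binomial variable with mean $N/d=4dJ$. By Chebyshev's inequality, it is at least $2dJ$ with probability at least $1-1/(dJ)\ge1/2$.

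Lemma 15 now shows that a fixed blueprint is rich with probability at most $2^{2-J}=2^{-S-1}$ over the tables. There are $2^S$ blueprints, so we can fix tables for which none is rich.

In this game, every blueprint has a set $\Lambda\subseteq\Gamma$ with $|\Lambda|\le N$ and $\mu(\Gamma\setminus\Lambda)<1/d$. Let player 2 always open and point at the first card of the line-up that lies outside $\Gamma\setminus\Lambda$, if there is one. It can be wrong only if the card of player 1 lies in $\Gamma\setminus\Lambda$, or if one of the other cards lies in $\Lambda$. The probability of this is at most

$$
\frac1d+\frac{dN}{|X|}\le\frac2d.
$$

The expected utility of player 1 is at most $-p(1-2/d)$. Since $u^*=-p/d$, its exploitability is at least $p(1-3/d)$. ∎

### A.3 Proof of Theorem 10

**The guarantee for `KeepTicket`.** The algorithm obtains $h(r')$ from one simulator call that uses $r'$ in move 5. It learns from the result of the match whether $y$ was certified.

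It can lose a match in only two ways. The first is to hold no ticket. Except in the first match, this happens only directly after a match that it won. These losses and the wins together sum to at least $-1$.

The second is to hold a ticket $(z,r)$ and have the opponent name $r^*=r$. This $r$ was drawn uniformly in the previous match. Fix a deterministic opponent and all other coins. Everything the opponent has seen when it names $r^*$ is then determined by the two $n$-bit announcements $h(r)$ and $c$. It therefore names $r$ correctly for at most $2^{2n}$ of the $2^{4n}$ possible values.

The expected total over $k$ matches is thus at least $-1-k2^{-2n}$.

**The lower bounds.** A frozen algorithm that passes the test can be made to reveal one new ticket after another.

**Lemma 16.** *Let a frozen algorithm have exploitability at most $1-\eta$, and let $K$ be a positive integer with $K^4\le\eta2^n$. A procedure that is given its blueprint and $(w,g)$ finds $K$ distinct strings of equal hash with probability at least $1/2$. The procedure runs the algorithm at most $\lceil4K^2/\eta\rceil$ times and evaluates $h$ $O(T+1)$ times per run. Its remaining work is polynomial in $n$, $K$ and $1/\eta$.*

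*Proof.* Keep a list $\Lambda$ of tickets, initially empty. While $|\Lambda|<K^2$, play moves 1 to 5 against the algorithm, using fresh coins. Choose $\varphi$ uniformly. Given $z$ and $c$, name an $r^*$ with $(z,r^*)\in\Lambda$ and $\varphi(r^*)=c$ if one exists, and name zero otherwise. If the algorithm passes, add its ticket to $\Lambda$. Each simulator call, and the final check, takes $O(1)$ evaluations of $h$.

For fixed $\Lambda$, these moves begin an opponent strategy that goes on to certify in move 6. The procedure never has to carry out that move. Against this strategy the utility is $0$ on a pass and $-1$ otherwise. The algorithm therefore passes with probability at least $\eta$.

The map $\varphi$ fails to be injective on the second components of $\Lambda$ with probability at most $K^42^{-n}/2\le\eta/2$. If it is injective and the algorithm passes with $(z,r)$, then $(z,r)\notin\Lambda$, because otherwise we would have named $r^*=r$. Each run thus adds a new ticket with conditional probability at least $\eta/2$.

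Collecting $K^2$ tickets takes at most $2K^2/\eta$ runs in expectation. By Markov's inequality, the allowed runs suffice with probability at least $1/2$. Among $K^2$ distinct tickets, either there are $K$ distinct values of $z$, all with hash $w$, or one $z$ occurs with $K$ distinct values of $r$, all with hash $g(z)$. ∎

*Part 1.* Take $S=T=\lfloor2^{n/6}\rfloor$ and $\eta=2^{-n/6}$. The blueprint and $(w,g)$ form advice of length $s=S+9n$. Let $K=s+n+2$. For large $n$ we have $K^4\le\eta2^n$. Cutting off every run after $T$ simulator calls, the procedure evaluates $h$ at $Q=O(K^2T/\eta)\le2^{n-1}$ points or fewer, including all its outputs.

For fixed advice and uniformly random $h$, some $K$ of these points have equal hash with probability at most

$$
\binom QK2^{-n(K-1)}\le2^n(Q/2^n)^K\le2^{-s-2}.
$$

By Markov's inequality, fixed advice succeeds with probability at least $1/2$ for at most a $2^{-s-1}$ fraction of all $h$. A union bound gives an $h$ for which no advice does. For this $h$ and any admissible $(w,g)$, Lemma 16 excludes every frozen algorithm with exploitability at most $1-\eta$.

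*Part 2.* Suppose that a polynomial-time frozen algorithm with a polynomial-size blueprint has exploitability at most $1-n^{-C}$ for infinitely many $n$. Its blueprint and $(w,g)$ form advice of polynomial length $s(n)$. Apply Lemma 16 with $\eta=n^{-C}$ and $K=K(n+s(n))$. The condition $K^4\le\eta2^n$ holds for large $n$, and the procedure runs in polynomial time. This contradicts Assumption 9. ∎
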